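# Learning Fully-Ordered Lattice Automata with a Near-Optimal Number of Equivalence Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully-ordered lattice automata (FOLAs) grade words by values from a finite chain. Fisman and Saadon gave an algorithm that learns a minimal FOLA with $n$ states, $s$ letters and $k$ values from *value queries* and at most $nk$ *equivalence queries*. We show that the dependence on the lattice can be made logarithmic. Our deterministic polynomial-time algorithm learns a minimal FOLA with $O(sn\log(1+k/s))$ equivalence queries, and with $O(sn\log n)$ whatever the lattice. Over a fixed alphabet this lowers the worst-case bound from $O(n^2)$ to $O(n\log n)$. At the price of one more logarithmic factor, the bound on value queries does not grow. We also prove a lower bound. For alphabets of polynomial size, the two results determine the number of equivalence queries needed by randomized polynomial-time learners: it is $n^{1\pm o(1)}\min\{n,s,k\}$.

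## 1 Introduction

A finite automaton either accepts a word or rejects it. In quantitative verification one often wants to know how well a behavior meets a specification, and *lattice automata* [12] express this by giving each word a value from a lattice. When the lattice is a chain and the automaton is deterministic, one obtains a *fully-ordered lattice automaton* (FOLA). Its transitions and states carry values. A word receives the least of the values of the transitions it takes and of the state in which it ends. Halamish and Kupferman [9] showed that FOLAs can be minimized in polynomial time, whereas the problem is NP-complete for general lattices.

We study the learning of FOLAs in Angluin's model [3], where the learner asks *value queries* (VQs) and *equivalence queries* (EQs). A VQ takes one execution of the system being learned. An EQ calls for model checking or extensive testing, so the number of EQs is of particular interest. Throughout, $n$ is the number of states of a minimal FOLA for the target, $s$ is the size of the alphabet, $k$ is the number of values, and $c\ge2$ bounds the length of the counterexamples.

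Fisman and Saadon [8] introduced the algorithm $\mathbf{FOL}^*$ for this problem and bounded its number of EQs by $nk$. The same bound is obtained by applying $\mathbf L^*$, in the version of Rivest and Schapire [14], to an equivalent *simple* FOLA, which has values only on its states and has at most $nk$ of them. As noted in [8], the learner for writer automata [10] gives no better bound. The learner of Aristote [4] for transducers over monoids assumes cancellation properties that $\min$ lacks. The recent learner of Ferreira, Batz and Silva [7] handles nondeterministic weighted automata over all finite semirings, but relies on an SMT solver. We know of no polynomial-time learner for FOLAs with a better dependence on $k$.

It is suggested in [8] that these worst-case bounds cannot be improved, since a minimal FOLA may be as large as a minimal simple one. We show that, as functions of $n$ and $k$, they can.

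| Algorithm | EQs | VQs |
|---|---|---|
| $\mathbf{FOL}^*$ [8], optimized as in [14] | $nk$ | $O(sn^2k^2\log c)$ |
| $\mathbf L^*$ on a simple FOLA [14] | $nk$ | $O(sn^2k^2+nk\log c)$ |
| Thm. 16 | $O(sn\log(1+k/s))$ | $O(sn^2k(n+k)+nk\log c)$ |
| Thm. 18 | $O(sn\log^2k)$ | $O(sn^2k^2+nk\log c)$ |

Both of our algorithms are deterministic, never ask more than $nk$ EQs, and propose only FOLAs with at most $n$ states. In Thm. 16 only the values that the target actually takes are counted. There are at most $n(s+1)$ of them, so $O(sn\log n)$ EQs suffice over every lattice.

The factor $k$ in the earlier bound has a simple source. The learner may know of a state without knowing a word of high value that passes through it, and counterexamples may improve the best known value one step at a time. Our learner looks for such words itself, along shortest paths in its hypothesis. When a counterexample shows that it chose the wrong path, it makes that path heavier by a multiplicative update in the style of Littlestone's Winnow [13]. We charge these failures to transitions of the target.

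For DFAs, $n$ EQs suffice over any alphabet, so one may ask whether the factor $s$ is necessary. We show that it is. With polynomially many VQs, every learner needs $n^{1-o(1)}\min\{n,s,k\}$ EQs. As in the lower bounds for DFAs of Angluin [2] and of Balcázar et al. [6], we hide passwords in the target. We let many passwords share the same states by means of a geometric construction that goes back to Behrend [15] and Hesse [11].

Sec. 3 develops the properties of observation tables that we need. Sec. 4 presents and analyzes the algorithm, Sec. 5 proves the lower bound, and Sec. 6 concludes. The proof of Thm. 18 is given in App. A.

## 2 Preliminaries

**Words and Series.** We fix an alphabet $\Sigma$ with $s$ letters and a linear order on it. The empty word is $\epsilon$. We let $\mathcal L$ be a finite chain with greatest element $\top$, and write $\wedge$ for the minimum. A *series* is a function $\Sigma^*\to\mathcal L$. Logarithms are binary unless a base is shown.

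**Lattice Automata.** A FOLA has a finite set of states $Q$, an initial state, a transition function $\delta:Q\times\Sigma\to Q$, transition values $\eta:Q\times\Sigma\to\mathcal L$ and state values $F:Q\to\mathcal L$. The *traversal value* of a word is the minimum of the transition values on its run, and is $\top$ for $\epsilon$. The value of the word is the minimum of its traversal value and the value of its last state.

**Queries.** Let $f$ be the target series. A VQ on $w$ returns $f(w)$. An EQ on a FOLA $\mathcal H$ returns "yes" if $\mathcal H$ computes $f$, and otherwise a *counterexample* $w$ with $\mathcal H(w)\neq f(w)$. The learner stores all answers and never repeats a VQ.

For the analysis we fix a minimal FOLA $\mathcal A$ for $f$, with $n$ states. We write $\mathit{trvl}(x)$ for the traversal value in $\mathcal A$, and $g_r$ for the series that $\mathcal A$ computes from state $r$. If $x$ leads to $r$, then

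$$f(xe)=\mathit{trvl}(x)\wedge g_r(e)\qquad\text{for all }e\in\Sigma^*. \tag{1}$$

In Secs. 3 and 4, $k$ is the size of the image of $f$, so $k\le n(s+1)$. Our algorithms only compare and copy values returned by VQs. We may therefore assume in the analysis that $\mathcal L=\{0,\dots,k-1\}$ is this image. Indeed, replace each value in $\mathcal A$ by the least image value that is at least as large, or by the greatest image value if there is none. This map commutes with $\wedge$ and fixes the image, so it does not change $f$.

## 3 Observation Tables for FOLAs

Row potentials, the representation of states by rows of highest potential, and the use of potentials as transition values are due to Fisman and Saadon [8], who build on [9]. We add a consistency condition for every value, and follow the states as the table grows. All the facts we use are proved here.

### 3.1 Ordering the Rows

An *observation table* $\mathcal T=(S,E)$ consists of finite sets of words $S$ and $E$, both containing $\epsilon$, with $S$ prefix-closed. It stores $f(xe)$ for $x\in S\cup S\Sigma$ and $e\in E$. For a series $g$, let $\mathit{row}(g)$ be its restriction to $E$, and let its *potential* $\mathit{pot}(g)$ be the greatest entry of this row. We apply this notation to any word $x$ by identifying $x$ with the series $e\mapsto f(xe)$.

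**Definition 1 ($\equiv_\ell$, $\sqsubseteq$).** *We write $g\equiv_\ell h$ if $\mathit{row}(g)\wedge\ell=\mathit{row}(h)\wedge\ell$. We write $g\sqsubseteq h$ if $\mathit{row}(g)=\mathit{row}(h)\wedge\ell$ for some $\ell\in\mathcal L$.*

**Claim 2.**

1. *The relation $\sqsubseteq$ partially orders the rows, and any two rows below a common row are comparable.*
2. *If $g\sqsubseteq h$ then $g\equiv_{\mathit{pot}(g)}h$. If moreover $\mathit{pot}(g)\ge\mathit{pot}(h)$, the two rows are equal.*
3. *The relations $\sqsubseteq$ and $\equiv_\ell$ survive the deletion of columns.*
4. *If $x$ leads $\mathcal A$ to $r$, then $x\sqsubseteq g_r$ and $\mathit{pot}(x)\le\mathit{trvl}(x)$.*

*Proof.* If $\mathit{row}(g)=\mathit{row}(h)\wedge\ell$, then $\mathit{pot}(g)\le\ell$, and so $\mathit{row}(g)=\mathit{row}(h)\wedge\mathit{pot}(g)$. This gives item 2. Items 1 and 3 follow from the definition, as $\mathcal L$ is a chain. Item 4 follows from (1). □

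**Definition 3 (Closed and Consistent Table).** *A table is* closed *if for every $x\in S\Sigma$ there is $y\in S$ with $x\sqsubseteq y$. It is* consistent *if for all $x,y\in S$, $a\in\Sigma$ and $\ell\in\mathcal L$,*

$$\mathit{pot}(xa)\le\mathit{pot}(x),\qquad\text{and}\qquad x\equiv_\ell y\ \text{ implies }\ xa\equiv_\ell ya .$$

It suffices to check values $\ell$ that occur in the table. A violation with $f(xae)<f(yae)\wedge\ell$ remains one when $\ell$ is replaced by the least table entry greater than $f(xae)$.

In a closed and consistent table, choose one *representative* in $S$ for each row that is maximal among the rows of $S$. Call them $u_1,\dots,u_m$. By Clm. 2(1,4) they lead to distinct states of $\mathcal A$, so $m\le n$. Consistency and prefix-closure give $\epsilon$ the greatest potential in $S$. Its row is therefore maximal, and we take $u_1=\epsilon$.

We call the indices $1,\dots,m$ *states*. The *level* of state $i$ is $\lambda_i=\mathit{pot}(u_i)$, and we fix a column $v_i\in E$ with $f(u_iv_i)=\lambda_i$. A word or series $g$ *matches* $i$ if $u_i\sqsubseteq g$, or equivalently if $g\equiv_{\lambda_i}u_i$. By Clm. 2(1), $g$ matches at most one state. Closedness and maximality give

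$$x\in S\cup S\Sigma\ \text{ matches }i\quad\Longrightarrow\quad \mathit{row}(x)=\mathit{row}(u_i). \tag{2}$$

### 3.2 The Hypothesis of a Table

**Definition 4 (The FOLA $\mathcal H$).** *A* hypothesis *of a closed and consistent table has states $1,\dots,m$, initial state $1$, and values $F(i)=f(u_i)$ and $\eta(i,a)=\mathit{pot}(u_ia)$. The state $\delta(i,a)$ is any $j$ with $u_ia\sqsubseteq u_j$.*

By consistency, $F(i)$ and all $\eta(i,a)$ are at most $\lambda_i$. Hence a word whose run visits $i$ has value at most $\lambda_i$ in $\mathcal H$.

**Claim 5.**

1. *Every $x\in S\cup S\Sigma$ leads $\mathcal H$ to a state $i$ with $x\sqsubseteq u_i$.*
2. *The series computed by $\mathcal H$ does not depend on the choice of $\delta$.*

*Proof.* Item 1 holds for $\epsilon$. If $x\in S$ and $x\sqsubseteq u_i$, consistency gives $\mathit{row}(xa)=\mathit{row}(u_ia)\wedge\mathit{pot}(x)$. Thus $xa\sqsubseteq u_ia\sqsubseteq u_{\delta(i,a)}$, and item 1 follows by induction.

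For item 2, let $h_i$ and $\bar h_i$ be the series computed from $i$ under two choices $\delta$ and $\bar\delta$. We show by induction on $|w|$ that $u_i\equiv_\ell u_j$ implies $h_i(w)\wedge\ell=\bar h_j(w)\wedge\ell$. The column $\epsilon$ gives the base case. For a word $aw$, consistency gives $u_ia\equiv_\ell u_ja$. So $\eta(i,a)\wedge\ell$ and $\eta(j,a)\wedge\ell$ have a common value $\ell'$, and

$$u_{\delta(i,a)}\equiv_{\ell'}u_ia\equiv_{\ell'}u_ja\equiv_{\ell'}u_{\bar\delta(j,a)}.$$

The induction hypothesis for $w$ and $\ell'$ completes the step. Now take $i=j=1$ and $\ell=\top$. □

### 3.3 Following the States as the Table Grows

The learner produces a growing sequence of closed and consistent tables. Primed symbols refer to a later table $\mathcal T'$.

When $\mathcal T'$ immediately follows $\mathcal T$, the representatives are *inherited*. We choose for $u_i'$ a word of $S'$ with a maximal row such that $u_i\sqsubseteq' u_i'$. We keep $u_i'=u_i$ and $v_i'=v_i$ whenever possible. By Clm. 2(1,3), distinct states receive distinct rows. The remaining maximal rows receive new indices. Thus, for consecutive tables,

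$$\lambda_i'\ge\lambda_i\qquad\text{and}\qquad u_i'\equiv'_{\lambda_i}u_i. \tag{3}$$

If $\lambda_i'=\lambda_i$, then $u_i'=u_i$ and $v_i'=v_i$ by Clm. 2(2).

**Definition 6 (Born, Raised, Split).** *Let $\mathcal T'$ be any table later than $\mathcal T$. Between these tables, a state is* born *if it belongs only to $\mathcal T'$. A state $j$ of $\mathcal T$ is* raised *if $\lambda_j'>\lambda_j$. It is* split *if $u_h'$ matches $j$ in $\mathcal T$ for some $h\ne j$.*

**Claim 7.** *Let $\mathcal T'$ be later than $\mathcal T$, and let $j$ be a state of $\mathcal T$.*

1. *A series that matches $j$ in $\mathcal T'$ matches $j$ in $\mathcal T$.*
2. *The number of states split is at most the number of states born.*
3. *If $j$ is not split and $x\in S'\cup S'\Sigma$ matches $j$ in $\mathcal T$, then $x\sqsubseteq'u_j'$ and $x\equiv'_{\lambda_j}u_j$.*

*Proof.* For consecutive tables, item 1 follows by restricting $u_j\sqsubseteq'u_j'\sqsubseteq'g$ to $E$. The general case follows by induction. In particular, for an old state $h$, the word $u_h'$ matches only $h$ in $\mathcal T$. Each new representative matches at most one old state, which gives item 2.

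For item 3, take $h$ with $x\sqsubseteq'u_h'$. In $\mathcal T$ we have $u_j\sqsubseteq x\sqsubseteq u_h'$, so $h=j$. Since $\mathit{pot}'(x)\ge\lambda_j$, we get $x\equiv'_{\lambda_j}u_j'$. The same argument applies to $u_j$ in place of $x$, and the item follows. □

**Lemma 8.** *If the hypotheses of two consecutive tables compute different series, then some state is born or raised.*

*Proof.* Otherwise the two tables have the same representatives and levels. Let $\delta'(i,a)=j$. Then $\mathit{row}'(u_ia)=\mathit{row}'(u_j)\wedge\eta'(i,a)$ and $\eta'(i,a)\le\lambda_j$. Restricting to $E$ gives $u_ia\sqsubseteq u_j$ and $\mathit{pot}(u_ia)=\eta'(i,a)$. So $\mathcal H'$ is also a hypothesis of $\mathcal T$, contradicting Clm. 5(2). □

## 4 The Learning Algorithm

### 4.1 Repairing the Table

The procedure $\mathit{Stabilize}(w)$ repeatedly performs the first applicable step below, filling new entries by VQs. It stops when no step applies.

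1. If $x\in S\Sigma$ violates closedness, add $x$ to $S$.
2. If consistency fails for a letter $a$ in a column $e$, add $ae$ to $E$.
3. Build $\mathcal H$. If it errs on $w$ or on a word of $S\cdot E$, add the column described next.

Step 3 is the binary search of Rivest and Schapire [14], in the form used in [8]. Let $\mathcal H$ err on $a_1\cdots a_p$. Let $q_h$ and $\tau_h$ be its state and traversal value after $h$ letters, and put

$$\pi_h=\tau_h\wedge f(u_{q_h}a_{h+1}\cdots a_p).$$

Then $\pi_0$ is the correct value and $\pi_p$ is the value given by $\mathcal H$. Binary search finds $h$ with $\pi_{h-1}\neq\pi_h$. Writing $i=q_{h-1}$, $j=q_h$, $a=a_h$ and $e=a_{h+1}\cdots a_p$, we have $f(u_iae)\ne\eta(i,a)\wedge f(u_je)$. We add $e$ to $E$.

The sequence of tables in Sec. 3.3 consists of the results of the successive calls to $\mathit{Stabilize}$. During a call, representatives are inherited from the result of the previous call.

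**Claim 9.** *Over all calls, step 1 is performed fewer than $nk$ times, and so are steps 2 and 3 together.*

*Proof.* Let $N_0$ count the distinct vectors $\mathit{row}(x)\wedge\ell$ with $x\in S$ and $\ell\in\mathcal L$. Define $N_1$ likewise with $x\in S\cup S\Sigma$. Neither number decreases when the table grows, and by (1) both are at most $nk$. Step 1 increases $N_0$.

Steps 2 and 3 increase $N_1$, because the new column separates two vectors that were equal. For the first consistency condition these are $\mathit{row}(x)$ and $\mathit{row}(x)\wedge\ell$, where $\ell$ is the old potential of $x$. For the second they are $\mathit{row}(x)\wedge\ell$ and $\mathit{row}(y)\wedge\ell$. In step 3 they are $\mathit{row}(u_ia)$ and $\mathit{row}(u_j)\wedge\eta(i,a)$. □

### 4.2 Routes

To raise a state of level $\ell$, the learner needs a word of value greater than $\ell$ that passes through it. It tries words that start with a prefix already known to be good, move through states of level $\ell$, and end with a known suffix.

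**Definition 10 (Route).** *A* route of level $\ell$ to $i$ *consists of distinct states $j_1,\dots,j_t=i$ of level $\ell$ and words $z_1,\dots,z_t$ such that:*

- *$\mathit{row}(z_1)=\mathit{row}(u_{j_1})$, and either $z_1=\epsilon$, or $z_1=z_0a_1$ with $z_0\in S$, $a_1\in\Sigma$ and $\mathit{pot}(z_0)>\ell$;*
- *for $h>1$, we have $z_h=z_{h-1}a_h$ for a letter $a_h$ with $\mathit{row}(u_{j_{h-1}}a_h)=\mathit{row}(u_{j_h})$.*

*Its* probe *is $z_t$, and its* pairs *are $(j_1,\ell),\dots,(j_t,\ell)$. It is* greedy *if each $a_h$ is the first letter that satisfies its row equation.*

Every route can be made greedy without changing its states. The set of *exits* is

$$Y=\{\epsilon\}\cup\{av_q : a\in\Sigma,\ 1\le q\le m\}.$$

By Clm. 5(1) and Def. 4, each $z_h$ leads $\mathcal H$ to $j_h$. Hence $\mathcal H(z_ty)\le\ell$ for every exit $y$.

The next lemma shows that whenever states are raised and none is born, a whole route is raised.

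**Lemma 11.** *Let $\mathcal T$ and $\mathcal T'$ be consecutive tables between which some state is raised and none is born. Then one can find in polynomial time a route $P^*$ of $\mathcal T$, of some level $\ell$ and to some state $i$, and an exit $y$ of $\mathcal T$, such that all states of $P^*$ are raised and $f(u_i'y)>\ell$.*

*Proof.* Let $j$ be raised, and consider the run of $\mathcal H'$ on $u_j'v_j'$. It visits $j$ by Clm. 5(1). Its value is $\lambda_j'$, because step 3 does not apply to $\mathcal T'$. Let $\ell$ be the least old level $\lambda_p$ of a state $p$ on this run. Then $\ell\le\lambda_j<\lambda_j'$. So all transition values on the run, and the value of its last state, exceed $\ell$. Also $\lambda_p'>\ell$ for every state $p$ on it.

Let $p\xrightarrow{a}q$ be a transition of the run. Then $u_p'a\equiv'_{\ell+1}u_q'$. By (3) and the consistency of $\mathcal T'$,

$$u_pa\equiv'_\ell u_p'a\equiv'_\ell u_q'\equiv'_\ell u_q .$$

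If $\lambda_q=\ell$, then (2) gives $\mathit{row}(u_pa)=\mathit{row}(u_q)$ in $\mathcal T$.

Take a maximal block of consecutive states of old level $\ell$ in the run, and let $i$ be its last state. If the block opens the run, put $z_1=\epsilon$. Otherwise it is entered from a state $p$ with $\lambda_p>\ell$, and we put $z_0=u_p$. Removing the cycles from the block gives a route $P^*$ to $i$ whose states are all raised.

If the block ends the run, then $f(u_i')>\ell$, and we take $y=\epsilon$. Otherwise it is left by a transition $i\xrightarrow{a}q$ with $\lambda_q>\ell$. Then $u_i'a\equiv'_{\ell+1}u_q'\equiv'_{\ell+1}u_q$. So $f(u_i'av_q)>\ell$, and we take $y=av_q$. □

### 4.3 The Main Loop

Every pair $p\in\{1,\dots,n\}\times\mathcal L$ has a weight $\omega(p)$, initially $1$. Only weights that have changed are stored, so $n$ and $k$ need not be known. The weight $\omega(P)$ of a route is the sum of the weights of its pairs. Lightest routes are found by a shortest-path computation.

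**Algorithm 1**

```
 1: S := {ε}, E := {ε}, Stabilize(ε)
 2: while True do
 3:     for each state i that has a route, let P_i be a lightest greedy route to i
 4:     if H(zy) ≠ VQ(zy) for the probe z of some P_i and some exit y then
 5:         Stabilize(zy)
 6:     else if EQ(H) = ("no", w) then
 7:         Stabilize(w)
 8:         if no state was born in line 7 then
 9:             find P*, i, y by Lemma 11, for the tables before and after line 7
10:             blame P_i: multiply the weight of each of its pairs by 3/2
11:             add the words z_1,...,z_t of P_i to S, add y to E, Stabilize(ε)
12:     else
13:         return H
```

In lines 10–11, $P_i$ is the route chosen in line 3, with the pairs it had at that time. It exists because $P^*$ is a route to $i$. Line 11 keeps $S$ prefix-closed.

By Lemma 8, every iteration but the last increases $\sum_i(\lambda_i+1)$, which lies between $1$ and $nk$. So there are at most $nk$ iterations. The returned FOLA computes $f$ and has at most $n$ states, so it is minimal.

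### 4.4 Counting the Equivalence Queries

A *round* is an iteration in which an EQ is answered "no". We need one more measure of progress, which depends on $\mathcal A$ and is used only in the analysis.

**Definition 12 (Width).** *Words $x$ and $x'$ are* apart *if*

$$\mathit{row}(x)\wedge\mathit{trvl}(x')\neq\mathit{row}(x')\wedge\mathit{trvl}(x).$$

*The* width *of a table is the largest size of a pairwise apart subset of $S$.*

By (1), words that are apart lead to distinct states of $\mathcal A$. So the width lies between $1$ and $n$, and it never decreases as the table grows. A round is *ordinary* if no state is born in it and the width does not increase. All but at most $2(n-1)$ rounds are ordinary.

Call a transition of $\mathcal A$ a *record* if every transition with the same source, the same destination and an earlier letter has a strictly smaller value. The following lemma finds a transition of the target behind each ordinary round.

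**Lemma 13.** *Consider an ordinary round that starts with table $\mathcal T$ and blames a route $P_i$ of level $\ell$. There are a pair $(j,\ell)$ of $P_i$ and a transition of $\mathcal A$ of value $\ell$, with destination $r$, such that $g_r$ matches $j$ in $\mathcal T$. Moreover:*

1. *after the round, $S$ contains a word that leads to $r$ and has traversal value and potential $\ell$;*
2. *if $P_i$ is greedy, the transition is a record.*

*Proof.* Let $\mathcal T'$ and $\mathcal T''$ be the tables after lines 7 and 11. We use the notation of Def. 10 for $P_i$, and put $z=z_t$. No state is split between $\mathcal T$ and $\mathcal T''$, by Clm. 7(2). We first show that

$$z_h\equiv''_\ell u_{j_h}\qquad(1\le h\le t). \tag{4}$$

Since $z_h\in S''$, by Clm. 7(3) it suffices to show that $z_h$ matches $j_h$ in $\mathcal T$. For $h=1$ this is part of Def. 10. For $h>1$, induction and the consistency of $\mathcal T''$ give $z_h\equiv''_\ell u_{j_{h-1}}a_h$. In $\mathcal T$ the latter word has the row of $u_{j_h}$. This proves (4).

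Next we show that $\mathit{trvl}(z)\le\ell$. Assume otherwise. The test in line 4 found no error, so $f(zy)\le\ell$, whereas $f(u_i'y)>\ell$. Both $z$ and $u_i'$ have traversal value greater than $\ell$, so the column $y$ makes them apart in $\mathcal T''$. Both match $i$ in $\mathcal T$.

Let $X\subseteq S$ be a largest pairwise apart set in $\mathcal T$. Suppose that $x\in X$ fails to be apart, in $\mathcal T$, from at least one of $z$ and $u_i'$. Taking the minimum of the resulting equation with $\ell$ gives

$$\mathit{row}(x)\wedge\ell=\mathit{row}(u_i)\wedge\mathit{trvl}(x).$$

It follows that $\mathit{row}(x)=\mathit{row}(u_i)\wedge\mathit{trvl}(x)$. This is immediate if $\mathit{trvl}(x)\le\ell$, and follows from (2) otherwise. Two words with rows of this form are not apart, so $X$ contains at most one such $x$. Removing it and adding $z$ and $u_i'$ gives a larger pairwise apart subset of $S''$. This is impossible in an ordinary round.

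So the run of $\mathcal A$ on $z$ has a first transition of value at most $\ell$. If $z_1\ne\epsilon$, this transition does not occur within $z_0$, since $\mathit{trvl}(z_0)\ge\mathit{pot}(z_0)>\ell$. Hence it is the last transition of the run on some $z_h=z_{h-1}a_h$. Let $r$ be its destination and put $j=j_h$. By (4), $\mathit{pot}(z_h)\ge\ell$. So the value of the transition, $\mathit{trvl}(z_h)$ and $\mathit{pot}(z_h)$ all equal $\ell$, and the potential stays $\ell$ in later tables. Since $u_j\sqsubseteq z_h\sqsubseteq g_r$, the series $g_r$ matches $j$. The word $z_h$ satisfies item 1.

For item 2, suppose that an earlier letter $b$ has the same source and destination and a value of at least $\ell$. Then $z_{h-1}b\equiv_\ell z_h$, so $z_{h-1}b$ matches $j$ in $\mathcal T$. If $h=1$, then (2) gives $\mathit{row}(z_0b)=\mathit{row}(u_j)$. If $h>1$, then (4) and the consistency of $\mathcal T''$ give $u_{j_{h-1}}b\equiv_\ell z_{h-1}b$, and (2) gives $\mathit{row}(u_{j_{h-1}}b)=\mathit{row}(u_j)$. In both cases $P_i$ is not greedy. □

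We say that the round *charges* the pair $(j,\ell)$, and that the transition is its *witness*. A state of $\mathcal A$ may match different states of the hypothesis at different times. The next claim shows that this costs little.

**Claim 14.** *If all witnesses belong to a set of $\rho$ transitions, then at most $\rho+n$ distinct pairs are charged.*

*Proof.* Fix a witness, with value $\ell$ and destination $r$. Let $(j_0,\ell)$ be the pair charged in its first round, and let $x$ be the word that Lemma 13(1) gives for that round. Suppose that it later witnesses a charge to $(j,\ell)$ with $j\ne j_0$. We show that $j$ was born with level $\ell$. At most $n$ pairs have this property, so the claim follows.

By Clm. 7(1), $g_r$ matches $j$ in every table from the birth of $j$ to the start of the later round. At the start of the first round it matched $j_0$, so $j$ did not exist then. That round was ordinary, so $j$ was born after it.

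In the table in which $j$ is born, we thus have $x\in S$ and $\mathit{row}(x)=\mathit{row}(g_r)\wedge\ell$. The level of $j$ there is at most $\ell$, so $x$ matches $j$. By (2), that level equals $\mathit{pot}(x)=\ell$. □

Let $b_p$ be the number of blamed routes that contain the pair $p$.

**Claim 15.** *For every $\ell$, the weights of the blamed routes of level $\ell$, each taken just before it is blamed, sum to at most $2n$. Consequently,*

$$\sum_{j=1}^n\big((3/2)^{b_{(j,\ell)}}-1\big)\le n .$$

*Proof.* Say that $(j,\ell)$ is *retired* once state $j$ exists and has level greater than $\ell$. Let $\Phi$ be the total weight of the pairs of level $\ell$ that are not retired. Initially $\Phi=n$.

A round that blames a route $P_i$ of level $\ell$ adds $\omega(P_i)/2$ to the weights and retires all pairs of $P^*$. Both routes lead to $i$, so $\omega(P^*)\ge\omega(P_i)$. Hence $\Phi$ drops by at least $\omega(P_i)/2$. No other iteration increases $\Phi$, which proves the first statement. The displayed sum is the total weight added at level $\ell$, and this is half the sum in the first statement. □

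**Theorem 16.** *Alg. 1 returns a minimal FOLA for $f$ in time polynomial in $n$, $s$ and $c$. It asks $O(sn^2k(n+k)+nk\log c)$ VQs, and at most*

$$\min\Big\{nk,\ \ 2n+n(s+1)\log_{3/2}\Big(1+\frac{k}{s+1}\Big)\Big\}$$

*EQs. In particular it asks $O(sn\log(1+k/s))$ EQs, and $O(sn\log(n+1))$ EQs over every lattice.*

*Proof.* Correctness and the bound $nk$ were shown in Sec. 4.3. By Clm. 14, at most $B=n(s+1)$ pairs are charged. The number of ordinary rounds is at most the sum of $b_p$ over the charged pairs. Pad this list of numbers with zeros to length $B$. By Clm. 15, the average of $(3/2)^{b_p}$ over the list is at most $1+nk/B$. The concavity of the logarithm gives

$$\sum_{p\text{ charged}} b_p\le B\log_{3/2}(1+nk/B).$$

Adding the other rounds and the final EQ gives the stated bound. The last bound follows from $k\le n(s+1)$.

Weights are at least $1$, so by Clm. 15 line 11 adds at most $2nk$ words to $S$ in total. With Clm. 9 this gives $|S|\le3nk$ and $|E|\le2nk$. The table therefore takes $O(sn^2k^2)$ VQs. Line 4 takes at most $n(sn+1)$ VQs in each of at most $nk$ iterations.

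Since $S$ is prefix-closed, its words and all probes have length $O(nk)$. A new column is either a suffix of a counterexample, or is longer than the longest previous column by at most $O(nk)$. So all words have length $c+O(n^2k^2)$. The binary searches thus take $O(nk\log(c+nk))$ VQs, which is within the stated bound, and the running time is polynomial. □

For very large alphabets, a random order on the letters does better.

**Corollary 17.** *If the order on $\Sigma$ is chosen uniformly at random, the expected number of EQs of Alg. 1 is $O(n^2\log(n+1)\log(s+1))$, even if the teacher knows the order.*

*Proof.* Let $\rho$ be the number of records. Clm. 15 gives $b_p\le\log_{3/2}(n+1)$. By Lemma 13(2) and Clm. 14, there are at most $2n+(\rho+n)\log_{3/2}(n+1)$ EQs.

List the transitions with a given source and destination by nonincreasing value. The $h$-th is a record only if its letter precedes the letters of the $h-1$ transitions before it, which has probability $1/h$. Hence $\mathbb E[\rho]\le n^2(1+\ln s)$. □

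For $k\ge n$, the bound on VQs in Thm. 16 is that of $\mathbf L^*$ on a simple FOLA. For $k<n$, line 4 may cost more. This can be avoided by keeping routes from one iteration to the next, as we show in App. A.

**Theorem 18.** *There is a deterministic algorithm that, given a bound $K\ge\max\{k,2\}$, learns a minimal FOLA in time polynomial in $n$, $s$, $K$ and $c$. It asks $\min\{nk,\,O(sn\log^2K)\}$ EQs and $O(sn^2K^2+nK\log c)$ VQs.*

## 5 A Lower Bound

We construct a FOLA that holds many more passwords than it has states, and in which a counterexample need reveal only a constant number of them. The passwords lie on straight lines in a layered grid, as in Hesse's graphs [11]. The directions lie on a sphere, following Behrend [15]. The lines are divided into groups that play the role of the induced matchings in Ruzsa–Szemerédi graphs (see [1]).

**The Grid.** Let $d,t,R$ be positive integers. Let $D\subseteq\{0,\dots,R-1\}^d$ be a nonempty set of vectors of equal Euclidean norm. The *grid states* are the pairs $(h,x)$ with $0\le h\le t$ and $x\in\{0,\dots,2tR-1\}^d$.

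For $x\in\{0,\dots,tR-1\}^d$ and $v\in D$, the *line* $(x,v)$ is the path

$$(0,x),\ (1,x+v),\ \dots,\ (t,x+tv).$$

There are $N=(tR)^d|D|$ lines. Two lines are in the same *group* if they have the same $v$ and the same inner product $\langle x,v\rangle$. Number the groups $1,\dots,G$, and note that $G\le dtR^2|D|$.

**Claim 19.** *A path along edges of lines, from the start of a line to the end of a line of the same group, is itself a line of that group.*

*Proof.* Let the two lines be $(x,v)$ and $(x',v)$, and let the steps of the path be $v_1,\dots,v_t\in D$. Then $\sum_hv_h=x'-x+tv$, so $\sum_h\langle v_h,v\rangle=t\|v\|^2$. As all norms are equal, $\sum_h\|v_h-v\|^2=0$. □

**The Automaton.** The letters are $D\times\{0,1\}$ and the values are $0,\dots,G$. Every line has a *password* in $\{0,1\}^t$. The $h$-th edge of a line $(x,v)$ of group $g$ consists of two parallel transitions, on the letters $(v,0)$ and $(v,1)$. The one selected by the $h$-th bit of the password has value $g$, and the other has value $g-1$. A grid state and a direction determine at most one line, so these transitions are deterministic.

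Every group $g$ also has an *entry gate* and an *exit gate*. A gate is a path of $t$ doubled transitions on $t+1$ states of its own, with its own password. Here the selected transitions have value $g$ and the others have value $0$.

The parts are joined by transitions of value $G$:

- A tree leads from the initial state to the entry gates.
- A tree leads from the end of each entry gate to the starts of the lines of its group.
- The letter $(v,0)$ leads from the end of each line $(x,v)$ to the exit gate of its group.

All remaining transitions, including those on any additional letters, are loops of value $0$. The last states of the exit gates have value $G$, and all other states have value $0$.

A tree with $M$ leaves over $2|D|$ letters needs at most $1+M/|D|$ inner nodes. So the number of states is at most

$$(t+2)\big((2tR)^d+2G\big). \tag{5}$$

The transition function does not depend on the passwords. Call a word *complete* if its run takes no loop and ends at the end of an exit gate. Complete words are shorter than the number of states, and all other words have value $0$. A word *opens* a line or a gate if it follows it from start to end along the selected transitions.

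Order the lines by group. At *stage* $j$, we regard as *disclosed* the passwords of the first $j-1$ lines and of the gates of groups $1,\dots,g$, where $g$ is the group of line $j$.

**Claim 20.** *At every stage, each word $w$ has a default value that depends only on the disclosed passwords. It equals $f(w)$ unless $w$ opens a line or gate whose password is undisclosed.*

*Proof.* Let $g$ be as above. If $w$ is not complete, or uses a gate of a group greater than $g$, its default value is $0$. Otherwise both of its gates are disclosed, and all undisclosed transitions on its run have value at least $g-1$.

If one of its gates belongs to a group less than $g$, then $f(w)\le g-1$, and the undisclosed values do not affect $f(w)$. If both belong to group $g$, then by Clm. 19 the run follows a line of group $g$. Either this line is disclosed, or it contributes exactly $g-1$ unless $w$ opens it. □

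**Theorem 21.** *Fix an integer $d\ge6$. Let $n$ be sufficiently large and let $s,k\ge2$. For every randomized learner there are a FOLA with at most $n$ states, over $s$ letters and $k$ values, and a teacher, such that the following holds with probability at least $1/2$. As long as the learner has asked at most $2^{n^{1/(2d^2)}}$ VQs and at most*

$$n^{1-5/d}\min\{n,s,k\}$$

*EQs, it neither proposes nor outputs the target, and all its counterexamples have length at most $n$. This holds even if EQs may propose arbitrary series.*

*Proof.* We first choose the parameters; hidden constants depend only on $d$. Put $\mu=\min\{n,s,k\}$ and $t=\lceil n^{1/d^2}\rceil$. Let $R$ be the largest integer with $(t+2)(2tR)^d\le n/2$. Then $(tR)^d=\Theta(n^{1-1/d^2})$ and $tR\le n^{1/d}$.

If $\mu<n^{4/d}$, take $D=\{0\}$, so that $G=1$. Otherwise, note that squared norms on $\{0,\dots,R-1\}^d$ take at most $dR^2$ values. Some sphere therefore contains at least

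$$R^{d-2}/d=\Omega(n^{1-3/d-1/d^2})$$

of these points, which exceeds $n^{1-4/d}$ for large $n$. Choose $D$ on this sphere with $|D|=\lfloor\mu n^{-4/d}\rfloor$. Then $tG\le d|D|(tR)^2\le d\mu n^{-2/d}$.

In both cases, for large $n$, we have $2|D|\le s$ and $G<k$, and (5) is at most $n$. Also $N\le n^2$ and $N=\Omega(n^{1-4/d-1/d^2}\mu)$, so $N\ge n^{1-5/d}\mu+1$. We count the learner's output as one more EQ, and so need consider at most $N$ EQs.

Choose all passwords independently and uniformly. Let $W_j$ be the set of the $2^t$ complete words that follow line $j$ and open both gates of its group $g$. The word of $W_j$ that opens the line has value $g$, and the others have value $g-1$. The teacher answers the $j$-th EQ with the first word of $W_j$ on which the hypothesis errs. If there is none, it gives any correct answer.

Compare the real execution with a simulated one. In the simulation, the VQs that follow exactly $j-1$ EQs receive the default values of stage $j$. The $j$-th EQ is answered as above, except that the simulation stops if there is no error on $W_j$.

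Fix the learner's coins. The simulated queries of stage $j$, including the $j$-th EQ, depend only on the passwords disclosed at that stage. The other passwords are independent of these and uniform. So each VQ opens an undisclosed line or gate with probability at most $3\cdot2^{-t}$. The $j$-th hypothesis is correct on $W_j$ for at most one password of line $j$, hence with probability at most $2^{-t}$. The probability that any of these events occurs is at most

$$\big(3\cdot2^{n^{1/(2d^2)}}+n^2\big)\,2^{-t}<1/2 .$$

If none occurs, then by Clm. 20 the two executions coincide, and every hypothesis is refuted by a complete word. Averaging gives a fixed choice of passwords for which this happens with probability at least $1/2$ over the coins. □

**Corollary 22.** *Let $2\le s\le n^{O(1)}$ and $k\ge2$. For FOLAs with at most $n$ states over $s$ letters and $k$ values, the least worst-case expected number of EQs of a randomized polynomial-time learner is $n^{1\pm o(1)}\min\{n,s,k\}$.*

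*Proof.* Thm. 16 and Cor. 17 give the upper bound. While its counterexamples have length at most $n$, a polynomial-time learner asks only polynomially many VQs. So Thm. 21 applies for every $d$ and gives the lower bound. □

## 6 Conclusions

We have shown that minimal FOLAs can be learned in polynomial time with a number of EQs that is logarithmic in the size of the lattice, and nearly linear in the number of states when the alphabet is fixed. When both the alphabet and the lattice have size $n$, the number needed is $n^{2-o(1)}$, in contrast to the $n$ that suffice for DFAs.

Two questions remain open. One is whether a polynomial-time learner can do with $O(n)$ EQs over a fixed alphabet. The other is whether a near-optimal number of EQs can be combined with a number of VQs close to the $O(sn^2+n\log c)$ known for DFAs.

## References

1. N. Alon, A. Moitra, and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. In *STOC*, 2012.
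2. D. Angluin. A note on the number of queries needed to identify regular languages. *Inf. Control*, 51(1), 1981.
3. D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.*, 75(2), 1987.
4. Q. Aristote. Active learning of deterministic transducers with outputs in arbitrary monoids. In *CSL*, 2024. arXiv:2410.01590.
5. B. Awerbuch, Y. Azar, and S. Plotkin. Throughput-competitive on-line routing. In *FOCS*, 1993.
6. J. L. Balcázar, J. Díaz, R. Gavaldà, and O. Watanabe. The query complexity of learning DFA. *New Gener. Comput.*, 12, 1994.
7. T. Ferreira, K. Batz, and A. Silva. SMT-based active learning of weighted automata. arXiv:2605.07758, 2026.
8. D. Fisman and S. Saadon. Learning and characterizing fully-ordered lattice automata. In *ATVA*, 2022.
9. S. Halamish and O. Kupferman. Minimizing deterministic lattice automata. *ACM Trans. Comput. Log.*, 16(1), 2015.
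10. G. van Heerdt, M. Sammartino, and A. Silva. Learning automata with side-effects. In *CMCS*, 2020.
11. W. Hesse. Directed graphs requiring large numbers of shortcuts. In *SODA*, 2003.
12. O. Kupferman and Y. Lustig. Lattice automata. In *VMCAI*, 2007.
13. N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Mach. Learn.*, 2(4), 1988.
14. R. L. Rivest and R. E. Schapire. Inference of finite automata using homing sequences. *Inf. Comput.*, 103(2), 1993.
15. F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA*, 32(12), 1946.

# Appendix

## A Omitted Proofs

**Theorem 18 (restated).** *There is a deterministic algorithm that, given a bound $K\ge\max\{k,2\}$, learns a minimal FOLA in time polynomial in $n$, $s$, $K$ and $c$. It asks $\min\{nk,\,O(sn\log^2K)\}$ EQs and $O(sn^2K^2+nK\log c)$ VQs.*

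*Proof.* Put $\theta=K/(s\log^2K)$. If $\theta<2$, run Alg. 1 without lines 3–5 and 8–11. By Lemma 8 and Clm. 9 it asks at most $nk\le2sn\log^2K$ EQs, and its table has $|S|,|E|\le nk$. The VQs and the time are then bounded as in Thm. 16. So assume $\theta\ge2$.

*The modified algorithm.* We store at most one route to each state. To keep many routes from depending on the same pair, we give pairs an exponential congestion cost, as in online routing [5]. For a pair $p$, let $b_p$ count the blamed routes that contain it, and let $t_p$ count the routes *created* through it. Put

$$\alpha(p)=2^{b_p},\qquad\gamma(p)=(1+1/\theta)^{t_p},$$

and extend both to routes by summation. We change Alg. 1 in three ways.

- Line 3 first drops every stored route with $\alpha(P)>2\theta$. Then, as long as some state without a stored route has a route $P$ with $\alpha(P)+\gamma(P)\le\theta$, it creates and stores such a route and updates the counters $t_p$. Line 4 tests the stored routes.
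- Lines 10–11 are executed only if $i$ had a stored route at the time of the EQ. They refer to that route as it was then, and line 10 increments its counters $b_p$. If $i$ had no stored route, the round is called *heavy*.
- After each call to $\mathit{Stabilize}$, a stored route is dropped if one of its states was split or its last state was raised. Otherwise, if some of its states were raised and $j_h$ is the last of them, the route is shortened to $j_{h+1},\dots,j_t$. It keeps the letters $a_{h+1},\dots,a_t$ and takes $u'_{j_h}$ as its word $z_0$.

*Stored routes remain routes.* Let $j$ be neither split nor raised in a call. Then $u_j'=u_j$. By Clm. 7(3) and Clm. 2(2), every $x\in S\cup S\Sigma$ with $\mathit{row}(x)=\mathit{row}(u_j)$ also has $\mathit{row}'(x)=\mathit{row}'(u_j)$. So the row equations of Def. 10 persist for such states.

For a shortened route of level $\ell$, the new $z_0$ has potential greater than $\ell$. By (3) and consistency, $u'_{j_h}a_{h+1}\equiv'_\ell u_{j_h}a_{h+1}$. Hence $u'_{j_h}a_{h+1}$ matches $j_{h+1}$ in $\mathcal T'$, and (2) gives the required equation.

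*Blames.* As before, there are at most $nk$ iterations and the output is minimal. The proofs of Lemma 13 and Clm. 14 do not use the weights, so they apply to the ordinary rounds that blame a route. Thus at most $n(s+1)$ pairs are charged. A blamed route has $\alpha(P)\le2\theta$, so $b_p\le2+\log\theta$ for every $p$. The number $\beta$ of blames therefore satisfies

$$\beta\le2n+n(s+1)(2+\log\theta)=O(sn\log K).$$

Each blame adds at most $2\theta$ to $\sum_p\alpha(p)$.

*Created routes.* A route is created through $p$ only if $\gamma(p)\le\theta$. Since $(1+1/\theta)^\theta\ge2$, each pair lies on at most $C=1+\theta\log\theta$ created routes. We count the created routes according to how they end.

- If a route is dropped for its weight, the $\alpha$-weight of its original pairs has grown by more than $\theta$ since its creation. Summed over all created routes, this growth is at most $2\theta\beta C$. So there are at most $2\beta C$ such routes.
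- By Clm. 7(2) there are at most $n$ splits in all, and each drops at most $C$ routes.
- Every other route is kept until its last state is raised or the algorithm stops. These routes have distinct last pairs, so there are at most $nk$ of them.

The number of created routes is thus

$$M\le nk+C(n+2\beta)=O(nK).$$

*Equivalence queries.* Creating a route adds at most $1$ to $\sum_p\gamma(p)$. So at all times

$$\sum_p\big(\alpha(p)+\gamma(p)\big)\le2nk+2\theta\beta+M=O(nK).$$

In a heavy round, the route $P^*$ has $\alpha(P^*)+\gamma(P^*)>\theta$, since otherwise line 3 would have stored a route to $i$. All states of $P^*$ are raised, so the routes $P^*$ of different rounds have disjoint sets of pairs. As $\alpha$ and $\gamma$ never decrease, there are $O(nK/\theta)=O(sn\log^2K)$ heavy rounds. Every other round has a birth or a blame, which gives the bound on EQs.

*Value queries.* A stored route has at most $\theta$ states. So $|S|\le nk+\theta\beta=O(nK)$ and $|E|\le2nk$. As in Thm. 16, the table and the binary searches take $O(sn^2K^2+nK\log c)$ VQs, and the running time is polynomial.

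Through shortening, a created route has at most $\theta$ probes in all. The first test of a probe takes at most $sn+1$ VQs. Further VQs on it are needed only when a column $v_q$ is introduced or changed. This happens only when $q$ is born or raised, hence at most $nk$ times, and each time it costs at most $s$ VQs for each of at most $n$ stored routes. Line 4 therefore takes

$$O(\theta M\cdot sn+sn^2k)=O(sn^2K^2)$$

VQs in total. □
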